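# Reinforcement Learning Beyond Concave Criteria: Localized Lagrange–Fenchel Search Attains the Optimal Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective and constrained reinforcement learning, a policy is judged by nonlinear functions of its expected return vector. Concave criteria lead to a convex program. In this work, we ask what global optimality costs when the objective and the constraints are fixed smooth functions that are not concave. We show that the answer is governed by one integer $r$, the largest number of positive eigenvalues of a Lagrangian Hessian along the level sets of the criteria. Combining Lagrangian and Fenchel dualities, we give an algorithm that finds an $\varepsilon$-feasible, $\varepsilon$-optimal policy in time $\varepsilon^{-r/2}$, up to a polynomial in the input size and $\log(1/\varepsilon)$. This holds for an open and dense set of criteria with independent gradients, and the exponent has no further dependence on the number of rewards or constraints. Conversely, for every fixed family with independent gradients and $r\ge1$, a smaller exponent would refute the Strong Exponential Time Hypothesis. The lower bound rests on a Markov decision process of logarithmic size that performs spline subdivision.

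## 1 Introduction

Many sequential decision problems have several reward signals and no sensible way to add them up. The usual remedy is to apply a nonlinear utility to the vector of expected returns (Roijers et al., 2013), to impose constraints on that vector (Altman, 1999), or both. The return vector is linear in the occupancy measure. Concave criteria therefore give a convex problem, and this fact underlies most global guarantees in the area (Hazan et al., 2019; Zhang et al., 2020; Zahavy et al., 2021).

Without concavity, the picture is incomplete in two respects.

First, the known algorithms are either local or costly. Gradient methods reach stationary points (Barakat et al., 2023). Global methods run in time $(1/\varepsilon)^a$, where $a$ grows with the number of rewards or with the total number of nonconcave directions of all criteria.

Second, the known NP-hardness results concern particular objectives, mostly quadratic ones. They do not determine the best exponent $a$.

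In this paper, we address the following question, which to our knowledge has been open.

> *Given smooth criteria, what is the smallest exponent $a$ for which a globally $\varepsilon$-optimal policy can be computed in every Markov decision process (MDP) in time $\varepsilon^{-a}$, up to polynomial factors in the input size?*

### 1.1 Motivating Applications

The first application is control under risk limits. An operator may require that the mean of each of several outcomes exceed a target by a multiple of its standard deviation. Each requirement is a smooth function of two moments, and it is neither concave nor quadratic.

The second is resource allocation. A user's satisfaction often rises slowly, then quickly, and then saturates. A welfare function built from such curves is concave in some directions and convex in others, and these directions change from point to point. In both applications, one wants to know which departures from concavity have a computational price.

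### 1.2 Major Contribution

Our starting point is the approach of Zhong et al. (2020) to variance-constrained reinforcement learning. They remove the constraint with a Lagrange multiplier $\lambda$, and remove the square of the mean with the Fenchel identity $\rho^2=\max_y(2y\rho-y^2)$. Their guarantee assumes a saddle point. Carrying the idea to arbitrary criteria raises two difficulties.

The first is that dualizing every constraint separately uses too many Fenchel variables. Dualizing only the Lagrangian uses fewer, but the Lagrangian relaxation of a nonconvex problem can have a gap. We resolve this by confining the multiplier to a small simplex. On such a simplex, a single set of Fenchel variables makes all the augmented Lagrangians concave, while minimizing over the simplex still acts as an exact penalty. We call the resulting method localized Lagrange–Fenchel search (LOLAF).

The second difficulty is the lower bound. The criteria are fixed in advance, so we need a small MDP whose achievable returns follow a prescribed curved surface at exponentially many points. A quadratic approximation of the surface is accurate only on a tiny patch, and using it loses a constant factor in the exponent. We instead build MDPs that reproduce polynomial surfaces of any fixed degree exactly. In their analysis, the Fenchel variable ties together decisions made in different branches of the process.

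Our contribution is thus two-fold.

1. LOLAF has exponent $r/2$ for all *regular* criteria, a class that contains an open dense set. For example, Section 5 gives $m$ nonconcave criteria for which separate dualization has exponent $m/2$ and LOLAF has exponent $1/2$.
2. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has exponent below $r/2$, for any fixed criteria with independent gradients.

Together these answer the question for regular criteria. For the remaining degenerate criteria we prove upper and lower bounds that do not match.

### 1.3 Related Work

The Fenchel reformulation of the variance in reinforcement learning is due to Xie et al. (2018), on whom Zhong et al. (2020) build. Xia and Ma (2023) and Xia and Yu (2025) optimize over the same scalar, which they call the pseudo mean. Mannor and Tsitsiklis (2011) and Brázdil et al. (2013) give approximation schemes for mean-variance problems, and the former also prove NP-hardness. For recent results on concave multi-objective learning, see Ganesh and Aggarwal (2026).

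Our work is also close to low-rank nonconvex optimization. Vavasis (1992) solves a quadratic program with $t$ eigenvalues of the wrong sign through a number of convex programs that scales as $\varepsilon^{-t/2}$. This is the closest earlier upper bound, and it covers one quadratic objective with linear constraints. Mittal and Schulz (2013) treat classes of functions of $k$ linear forms, with an exponent that grows with $k$. Pardalos and Vavasis (1991) prove NP-hardness with one eigenvalue of the wrong sign, and Chen and Xia (2026) prove it over the simplex. These reductions do not give tight exponents.

We use several classical tools. Local convexification by a quadratic penalty is the principle of the augmented Lagrangian (Hestenes, 1969; Rockafellar, 2023). Our MDP adapts spline subdivision (Chaikin, 1974; Lane and Riesenfeld, 1980), and is in the spirit of the small polyhedral approximations of the disc by Ben-Tal and Nemirovski (2001). The encoding of assignments by residues goes back to Stockmeyer and Meyer (1973).

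**Paper Organization.** Section 2 defines the problem and the curvature index. Section 3 presents LOLAF. Section 4 proves the upper and lower bounds. Section 5 gives examples and the average reward version, and Section 6 concludes.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex in $\mathbb R^m$, and $|\cdot|$ for the Euclidean norm. Distances are Euclidean unless marked otherwise. The criteria, and hence $k$ and $m$, are fixed. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on them.

## 2 Background

**Multi-Objective MDP.** An instance $\mathcal M$ is a finite acyclic episodic MDP with rational transition probabilities and rational reward vectors in $\mathbb R^k$. The total reward of every trajectory lies in $K=[0,1]^k$. Policies may be randomized and history dependent. Let $J(\pi)$ be the expected total reward of $\pi$, and let $P$ be the set of all vectors $J(\pi)$.

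The set $P$ is a linear image of the occupancy polytope, which has an explicit description of polynomial size. Each occupancy measure yields a Markov policy that realizes it (Altman, 1999).

**Nonlinear Criteria.** Fix functions $f=(f_1,\dots,f_m)$ that are $C^\infty$ on a neighborhood of $K$. Given $\mathcal M$ and rational thresholds, we consider

$$\max_\pi f_1(J(\pi))\quad\text{subject to}\quad f_i(J(\pi))\ge b_i,\quad 2\le i\le m. \tag{2.1}$$

If (2.1) is feasible, an $\varepsilon$-solution is a Markov policy that violates each constraint by at most $\varepsilon$ and whose objective is at least the optimum minus $\varepsilon$. The case $m=1$ is planning with a nonlinear utility. We write $|\mathcal M|$ for the encoding length of the MDP and the thresholds.

**Curvature Index.** For $(z,\lambda)\in K\times\Delta$, define

$$H(z,\lambda)=\sum_i\lambda_i\nabla^2f_i(z),\qquad C(z,\lambda)=\sum_i\lambda_i\nabla f_i(z)\nabla f_i(z)^\top,\qquad T(z,\lambda)=\ker C(z,\lambda).$$

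Thus $T(z,\lambda)$ consists of the directions orthogonal to $\nabla f_i(z)$ for all $i$ with $\lambda_i>0$.

**Definition 2.1.** The *curvature index* $r(f)$ is the maximum, over $K\times\Delta$, of the number of positive eigenvalues of the form $H(z,\lambda)$ restricted to $T(z,\lambda)$. We define $\bar r(f)$ in the same way, counting nonnegative eigenvalues.

The *dual rank* $R(f)$ is the least $R\ge0$ such that every point of $K\times\Delta$ has a relative neighborhood on which

$$H(z,\lambda)-c\,C(z,\lambda)\preceq B^\top B \tag{2.2}$$

holds for some fixed $c>0$ and $B\in\mathbb Q^{R\times k}$. For $R=0$, the right-hand side is zero. We call $f$ *regular* if $R(f)=r(f)$.

**Strong Exponential Time Hypothesis.** SETH (Impagliazzo and Paturi, 2001) states that for every $\eta>0$ there is an $s$ such that $s$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$.

## 3 Algorithm

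### 3.1 Problem Formulation

We first put the objective and the constraints on the same footing. For $b\in\mathbb Q^m$, let

$$F(z)=\min_{i\in[m]}\bigl(f_i(z)-b_i\bigr),\qquad F^*=\max_{z\in P}F(z). \tag{3.1}$$

Suppose that we can estimate $F^*$ within $\varepsilon$ and find a policy with $F(J(\pi))\ge F^*-\varepsilon$. Accept a trial value of $b_1$ if the estimate is at least $-\varepsilon$. Every $b_1$ not exceeding the optimum of (2.1) is accepted, and every accepted value comes with a policy satisfying $F\ge-3\varepsilon$. Bisection on $b_1$ therefore gives a $4\varepsilon$-solution of (2.1) in $O(\log(1/\varepsilon))$ calls.

Conversely, an $\varepsilon$-solution of (2.1) or (3.1) can be evaluated by dynamic programming. It then solves the *gap problem* of distinguishing $F^*\ge0$ from $F^*\le-3\varepsilon$. We prove the upper bound for (3.1) and the lower bound for the gap problem.

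For any matrix $B$, the Fenchel identity gives $|Bz|^2=\max_y(2\langle y,Bz\rangle-|y|^2)$. Subtracting $2|Bz|^2$ and adding it back in this form, we obtain

$$F^*=\max_y\,\max_{z\in P}\,\min_{\lambda\in\Delta}\ \langle\lambda,f(z)-b\rangle-2|Bz-y|^2. \tag{3.2}$$

LOLAF keeps this order of optimization. It restricts $z$ and $\lambda$ to small sets and modifies $f$, so that the problem in $z$ becomes concave.

### 3.2 LOLAF Algorithm

Let $R=R(f)$. By compactness, there are rationals $c\ge1$ and $\alpha\in(0,1]$ and a finite set $\mathcal B\subset\mathbb Q^{R\times k}$ with the following property. For each $(z^*,\lambda^*)\in K\times\Delta$, some $B\in\mathcal B$ satisfies (2.2) at all $(z,\lambda)\in K\times\Delta$ with

$$\|z-z^*\|_\infty\le\alpha,\qquad\|\lambda-\lambda^*\|_1\le\alpha.$$

We say that such a $B$ is *valid at* $(z^*,\lambda^*)$. Set

$$\beta=\frac{\alpha}{48c},\qquad N=\Bigl\lceil\frac{4(m+1)}\alpha\Bigr\rceil,\qquad\varepsilon_0=\frac{\varepsilon}{20N}.$$

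**(i) $z$-Localization Step.** Divide $K$ into closed rational cubes $U$ of side at most $\alpha$. Take them so small that each has rationals $a_1,\dots,a_m$ with $|f_i-a_i|\le\beta$ on $U$. The cubes and these numbers depend only on $f$. On $U$, define

$$t=\min_i(a_i-b_i),\qquad g_i=f_i-a_i+\min\{a_i-b_i-t,\ 2\beta\},\qquad\tilde f_i=\chi(g_i), \tag{3.3}$$

where $\chi(s)=s-cs^2$.

**(ii) $\lambda$-Localization Step.** Let $\mathcal W$ be the set of nonnegative $w\in N^{-1}\mathbb Z^m$ with $\sum_iw_i\le1$. For $w\in\mathcal W$, put $\Delta_w=\{\lambda\in\Delta:\lambda\ge w\}$. Then

$$\min_{\lambda\in\Delta_w}\langle\lambda,\tilde f\rangle=\langle w,\tilde f\rangle+\Bigl(1-\sum_iw_i\Bigr)\min_i\tilde f_i .$$

**(iii) $y$-Search Step.** For $B\in\mathcal B$, let $Y_B$ be a bounded rational grid of $O(\varepsilon^{-R/2})$ points that comes within $\sqrt{\varepsilon_0}$ of every point of $BK$.

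**(iv) $\pi$-Update Step.** For each tuple $(U,w,B,y)$, maximize

$$G(z)=\min_{\lambda\in\Delta_w}\langle\lambda,\tilde f(z)\rangle-2|Bz-y|^2 \tag{3.4}$$

over $P\cap U$ to accuracy $\varepsilon_0$, using the concave maximization routine of Appendix B. For some tuples $G$ is not concave. The routine then still stops within its time bound, and returns either some policy or nothing.

> **Algorithm 1: Localized Lagrange–Fenchel Search**
>
> **Require:** MDP $\mathcal M$, thresholds $b$, accuracy $\varepsilon\in(0,1)$.
>
> 1. **For** each cube $U$ meeting $P$, each $w\in\mathcal W$, $B\in\mathcal B$ and $y\in Y_B$, run the routine on (3.4).
> 2. For every returned policy $\pi$, estimate $F(J(\pi))$ within $\varepsilon/4$.
> 3. **Output** the largest estimate and its policy.

## 4 Theoretical Results

We impose two assumptions on the criteria.

**Assumption 4.1 (Computability).** Each $f_i$, and each of its partial derivatives, can be evaluated at a rational point of $K$ within $2^{-n}$ in time polynomial in $n$ and the encoding length of the point.

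**Assumption 4.2 (Independent Gradients).** The vectors $\nabla f_1(z),\dots,\nabla f_m(z)$ are linearly independent for every $z\in K$.

For $m=1$, Assumption 4.2 says that the utility has no critical point. It is not needed for the upper bound. We assume neither a Slater point nor a saddle point.

**Proposition 4.3 (Regularity Is Generic).** We have $r(f)\le R(f)\le\bar r(f)$. Among the families satisfying Assumptions 4.1 and 4.2, those with $r(f)=\bar r(f)$ form an open dense set in the $C^2(K)$ norm.

*Proof.* See Appendix A. ∎

**Theorem 4.4 (Optimal Exponent).** Suppose that Assumption 4.1 holds.

(a) LOLAF estimates $F^*$ within $\varepsilon$ and returns a Markov policy with $F(J(\pi))\ge F^*-\varepsilon$. Its running time is
$$\varepsilon^{-R(f)/2}\cdot\mathrm{poly}(|\mathcal M|,\log(1/\varepsilon)).$$

(b) Suppose also that Assumption 4.2 holds and that $r(f)\ge1$. Then the gap problem is NP-hard when $\varepsilon$ is given in binary. Under SETH, for no $\eta>0$ can it be solved in time
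$$\varepsilon^{-r(f)/2+\eta}\cdot\mathrm{poly}(|\mathcal M|,\log(1/\varepsilon)).$$

In particular, under SETH and both assumptions, the optimal exponent for regular $f$ is exactly $r(f)/2$.

We prove part (a) in Sections 4.1 and 4.2, and part (b) in Sections 4.3 and 4.4.

### 4.1 Local Concavity

We first show that (3.3) preserves the problem on a cube and confines the positive curvature to the rows of $B$.

**Lemma 4.5 (Localization).** On each cube $U$, we have $|g_i|\le3\beta$, $\min_ig_i=F-t$ and $\min_i\tilde f_i=\chi(F-t)$. Moreover, let $z^*\in U$ and let $B$ be valid at $(z^*,\lambda^*)$. Then every $\lambda\in\Delta$ with $\|\lambda-\lambda^*\|_1\le\alpha/2$ satisfies

$$\nabla^2\langle\lambda,\tilde f\rangle\preceq2B^\top B\quad\text{on }U.$$

*Proof.* The bound on $g_i$ is immediate from (3.3). If $a_i-b_i-t\le2\beta$, then $g_i=f_i-b_i-t$. This case includes an index attaining $t$, and for that index $g_i\le\beta$. In the other case, $f_i-b_i-t\ge g_i\ge\beta$. Hence $\min_ig_i=F-t$.

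On $[-3\beta,3\beta]$ we have $|\chi'-1|\le6c\beta=\alpha/8$. So $\chi$ is increasing there, which gives the formula for $\min_i\tilde f_i$.

Fix $z\in U$. Put $\chi_i'=\chi'(g_i(z))$, $\sigma=\sum_i\lambda_i\chi'_i$ and $\lambda_i'=\lambda_i\chi_i'/\sigma$. Then $\lambda'\in\Delta$ and

$$\|\lambda'-\lambda\|_1\le\frac{\alpha/4}{1-\alpha/8}\le\frac\alpha2,$$

so (2.2) holds at $(z,\lambda')$. Since $\chi_i'\le2$ and $\sigma\le2$,

$$\nabla^2\langle\lambda,\tilde f\rangle=\sum_i\lambda_i\bigl(\chi_i'\nabla^2f_i-2c\nabla f_i\nabla f_i^\top\bigr)\preceq\sigma\bigl(H(z,\lambda')-cC(z,\lambda')\bigr)\preceq2B^\top B.\qquad∎$$

### 4.2 Global Optimality of LOLAF

Restricting the multiplier relaxes the minimum over $i$. The next lemma shows that, for the right tuple, the relaxation loses only $O(\varepsilon_0)$.

**Lemma 4.6 (Exactness).** For some tuple $(U,w,B,y)$ in Algorithm 1, the function $G$ is concave on $U$, and every $\varepsilon_0$-maximizer $z$ of $G$ over $P\cap U$ satisfies $F(z)\ge F^*-10N\varepsilon_0$.

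*Proof.* Let $z^*$ maximize $F$ over $P$, and let $U$ contain $z^*$. Then $z^*$ maximizes $\min_ig_i$ over the convex set $P\cap U$. Let $I$ be the set of indices attaining this minimum at $z^*$. Taking directional derivatives gives

$$\min_{i\in I}\langle\nabla f_i(z^*),z-z^*\rangle\le0\quad\text{for all }z\in P\cap U.$$

By the minimax theorem, some $\lambda^*\in\Delta$ supported on $I$ satisfies

$$\Bigl\langle\sum_i\lambda_i^*\nabla f_i(z^*),\,z-z^*\Bigr\rangle\le0\quad\text{for all }z\in P\cap U. \tag{4.1}$$

Choose $B$ valid at $(z^*,\lambda^*)$, a point $y\in Y_B$ with $|y-Bz^*|^2\le\varepsilon_0$, and $w_i=\lfloor(N-1)\lambda_i^*\rfloor/N$. Then $\lambda^*\in\Delta_w$, and the $\ell_1$-diameter of $\Delta_w$ is at most

$$2\Bigl(1-\sum_iw_i\Bigr)\le\frac{2(m+1)}N\le\frac\alpha2.$$

By Lemma 4.5, $G$ is a minimum of concave functions on $U$, and hence concave.

Let $\tilde f^*=\chi(F^*-t)$. By Lemma 4.5, the function $\langle\lambda^*,\tilde f(z)\rangle-|B(z-z^*)|^2$ is concave on $U$. At $z^*$ it equals $\tilde f^*$. Its gradient there is a positive multiple of the vector in (4.1), because $g_i(z^*)$ is the same for all $i\in I$. Thus, for $z\in P\cap U$,

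$$\langle\lambda^*,\tilde f(z)\rangle\le\tilde f^*+|B(z-z^*)|^2\le\tilde f^*+2|Bz-y|^2+2\varepsilon_0. \tag{4.2}$$

Since $w\le(1-1/N)\lambda^*$, the set $\Delta_w$ contains $(1-1/N)\lambda^*+e_i/N$ for every coordinate vector $e_i$. Using these multipliers in (3.4), and then (4.2), we obtain

$$G(z)\le\Bigl(1-\frac1N\Bigr)\tilde f^*+2\varepsilon_0+\frac1N\min_i\tilde f_i(z).$$

On the other hand, $G(z^*)\ge\tilde f^*-2\varepsilon_0$, so an $\varepsilon_0$-maximizer has $G(z)\ge\tilde f^*-3\varepsilon_0$. The two bounds give

$$\chi(F(z)-t)\ge\chi(F^*-t)-5N\varepsilon_0.$$

The claim follows because $\chi'\ge1/2$ on $[-3\beta,3\beta]$. ∎

*Proof of Theorem 4.4(a).* There are $O(\varepsilon^{-R/2})$ tuples, and each takes polynomial time by Appendix B. By Lemma 4.6, one of them returns a policy with $F\ge F^*-\varepsilon/2$. All candidates are evaluated within $\varepsilon/4$, so both outputs have the stated accuracy. ∎

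### 4.3 An MDP That Performs Spline Subdivision

Fix integers $r\ge1$, $d\ge2$ and $\kappa\ge1$, and let $\Omega=[-4,4]^r$. In this subsection, constants may depend on these integers. Call a polynomial on $\mathbb R^r$ *bounded* if it has degree at most $d$ and coefficients at most $\kappa$ in absolute value. Call it *admissible* if, in addition, its Hessian lies between $\kappa^{-1}I$ and $\kappa I$ on $\Omega$.

**Lemma 4.7 (Spline MDP).** There is a constant $\tau_0\in(0,1]$ with the following property. Let $\Phi$ be a vector of $m$ bounded rational polynomials. Let $\Gamma=o+\tau\mathbb Z^r$, with $o$ and $\tau\in(0,\tau_0]$ rational. In polynomial time, we can construct an MDP with $O(1+\log(1/\tau))$ states whose only rewards are terminal vectors $(x,u)\in[-2,2]^r\times\mathbb R^m$ with $|u|=O(1)$, such that:

(a) For every $x\in\Gamma\cap[0,1]^r$, some policy has expected reward $(x,\Phi(x))$.

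(b) Let $v\in\mathbb R^m$ be such that $\varphi=\langle v,\Phi\rangle$ is admissible, and let $\xi\in[-2,2]^r$. Then the expected reward $(\bar x,\bar u)$ of every policy satisfies

$$\langle v,\bar u\rangle-\varphi(\xi)-\langle\nabla\varphi(\xi),\bar x-\xi\rangle\ge\frac{\mathrm{dist}(\xi,\Gamma)^2}{2\kappa}. \tag{4.3}$$

Here $\nabla\varphi(\xi)$ is the Fenchel variable of $\varphi$. Once it is fixed, the left-hand side of (4.3) is an ordinary expected cost, so dynamic programming applies.

*Proof.* **Step 1: Splines.** Let $\zeta\in\mathbb R^r$ have independent coordinates, each a sum of $d+1$ independent uniform variables on $[-1/2,1/2]$. Let $\mu$ be its density. This tensor-product B-spline is supported in $[-d,d]^r$ and is rational at rational points. For a polynomial $p$ of degree at most $d$, put $A_\delta p(x)=\mathbb E\,p(x-\delta\zeta)$. We use the reproduction identity of Schoenberg (1946):

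$$\sum_{a\in o+\delta\mathbb Z^r}\mu\Bigl(\frac{x-a}\delta\Bigr)p(a)=A_\delta p(x)\quad\text{for all }x\in\mathbb R^r. \tag{4.4}$$

In one dimension, it follows from Poisson summation, since the Fourier transform of the spline has a zero of order $d+1$ at each nonzero integer. The general case follows by taking products. For $p=1$, it shows that the weights sum to one.

The operator $A_\delta$ fixes affine functions, and $A_\delta-I$ lowers the degree. Hence $A_\delta$ is invertible, and $A_\delta^{-1}=I+O(\delta^2)$ on coefficient vectors for $\delta\le1$.

Set

$$\gamma=2\kappa r,\qquad\omega=\gamma(d+1)+d,\qquad q=(\gamma+1)(\omega+d).$$

Let $L\ge0$ be the largest integer with $q^L\tau\le\tau_0$. For $0\le j\le L$, put $\delta_j=q^{L-j-1}\tau$ and $\mathcal G_j=o+\delta_j\mathbb Z^r$. Note that $\tau_0/q<q\delta_0\le\tau_0$. Define

$$\Phi_L=\Phi,\qquad\Phi_j=A_{\delta_j}^{-1}\Phi_{j+1}.$$

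The $\delta_j$ decrease geometrically. So the operator taking $\Phi$ to $\Phi_j$ is $I+O(\tau_0^2)$, uniformly in $j$ and $L$.

**Step 2: Construction.** The states at level $j$ are the $q^r$ cosets of $q\delta_j\mathbb Z^r$ in $\mathcal G_j$. The process starts in the state $\Gamma$ at level $L$ and moves down one level per step.

A state $S$ at level $j+1$ is a coset of $\delta_j\mathbb Z^r$. Its actions are the $q^r$ cosets of $q\delta_j\mathbb Z^r$ contained in $S$. After an action, take any point $x$ of that coset, draw $a\in\mathcal G_j$ with probability $\mu((x-a)/\delta_j)$, and move to the level-$j$ state containing $a$. The law of the next state does not depend on the choice of $x$.

In a state $S$ at level $0$, the agent chooses $x\in S\cap[-2,2]^r$, receives $(x,\Phi_0(x))$ and stops. The number of such choices is positive and $O(1)$. All data are rational and of polynomial length.

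**Step 3: Proof of (a).** The policy maintains a point $X_j$ of its current state, starting with $X_L=x$. At level $j+1$ it plays the coset containing $X_{j+1}$. Since $q>2d$, the next state contains exactly one point within sup-distance $d\delta_j$ of $X_{j+1}$. Call this point $X_j$. By (4.4),

$$\mathbb E\bigl[(X_j,\Phi_j(X_j))\,\big|\,X_{j+1}\bigr]=(X_{j+1},\Phi_{j+1}(X_{j+1})).$$

The total displacement in each coordinate is at most $2d\delta_0\le1$. So $X_0$ is available at level $0$, and choosing it gives expected reward $(x,\Phi(x))$.

**Step 4: Proof of (b).** Define

$$\ell_j(x)=\langle v,\Phi_j(x)\rangle-\varphi(\xi)-\langle\nabla\varphi(\xi),x-\xi\rangle.$$

Then $\ell_{j+1}=A_{\delta_j}\ell_j$, and the left-hand side of (4.3) is the expected value of $\ell_0$ at the terminal choice.

The polynomial $\langle v,\Phi_j\rangle-\varphi$ has coefficients $O(\tau_0^2)$. We can therefore fix a rational $\tau_0$, independently of $v$ and $\xi$, so that

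$$(2\kappa)^{-1}I\preceq\nabla^2\ell_j\preceq2\kappa I\ \text{ on }\Omega,\qquad|\nabla\ell_j(\xi)|\le(2\kappa)^{-1}.$$

By strong convexity, the minimizer $\xi_j$ of $\ell_j$ on $\Omega$ is within distance $1$ of $\xi$. Thus $\xi_j\in[-3,3]^r$ and $\nabla\ell_j(\xi_j)=0$. For $x\in\Omega$, it follows that

$$\frac{|x-\xi_j|^2}{4\kappa}\le\ell_j(x)-\ell_j(\xi_j)\le\kappa|x-\xi_j|^2.$$

Consequently, for $a,a'\in\Omega$,

$$\|a'-\xi_j\|_\infty\ge\gamma\|a-\xi_j\|_\infty\quad\Longrightarrow\quad\ell_j(a')\ge\ell_j(a). \tag{4.5}$$

We claim that the optimal cost from a level-$j$ state $S$ is at least $\min_{S\cap\Omega}\ell_j$. This is clear for $j=0$. Assume it for level $j$, write $\delta=\delta_j$, and consider an action in a state $S$ at level $j+1$. Let $x$ be a point of that action's coset nearest to $\xi_j$. In the following two cases, distances are in the sup norm. All points within $q\delta\le1$ of $\xi_j$ lie in $\Omega$.

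*Case 1: $\|x-\xi_j\|_\infty<\omega\delta$.* Each $a$ with positive weight in (4.4) is within $(\omega+d)\delta$ of $\xi_j$. Every other point in the state of $a$ is at distance at least $(q-\omega-d)\delta=\gamma(\omega+d)\delta$ from $\xi_j$. By (4.5), $a$ minimizes $\ell_j$ over the part of its state in $\Omega$. The cost of the action is therefore at least

$$\sum_a\mu\Bigl(\frac{x-a}\delta\Bigr)\ell_j(a)=\ell_{j+1}(x)\ge\min_{S\cap\Omega}\ell_{j+1}.$$

*Case 2: $\|x-\xi_j\|_\infty\ge\omega\delta$.* Every point $a'$ of a possible next state is within $d\delta$ of the action's coset. So it is at distance at least $(\omega-d)\delta=\gamma(d+1)\delta$ from $\xi_j$.

On the other hand, $S$ contains a point $x'$ within $\delta$ of $\xi_j$. By (4.4), $\ell_{j+1}(x')$ is an average of values of $\ell_j$ at points within $(d+1)\delta$ of $\xi_j$. By (4.5), $\ell_j(a')\ge\ell_{j+1}(x')$ whenever $a'\in\Omega$. The cost of the action is again at least $\min_{S\cap\Omega}\ell_{j+1}$.

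This proves the claim. At level $L$, admissibility gives $\ell_L(x)\ge|x-\xi|^2/(2\kappa)$ on $\Omega$, and (4.3) follows. ∎

### 4.4 Matching Lower Bound

We now combine spline MDPs so that the surface $u=\Phi(x)$ can be reached only if a given formula is satisfiable.

**Lemma 4.8 (Encoding a Formula).** Fix $r,d,\kappa$ and $s$. Consider an $s$-CNF formula with $n$ variables and $n_c=\mathrm{poly}(n)$ nonempty clauses, where $n$ is large. We can compute an integer $Q$, depending only on $n$ and $r$, with

$$2^{n/r}\le Q\le2^{n/r+o(n)}.$$

Given $\Phi$ as in Lemma 4.7, we can then construct in polynomial time an MDP with rewards as in that lemma, such that:

(a) If the formula is satisfiable, some policy has expected reward $(x,\Phi(x))$ for some $x\in[0,1]^r$.

(b) Otherwise, for every policy and every $v$ with $\langle v,\Phi\rangle$ admissible,

$$\langle v,\bar u-\Phi(\bar x)\rangle\ge\frac1{8\kappa n_cQ^2}.$$

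*Proof.* Let $\nu=\lceil2\log_2n\rceil$. Split the variables into $\lceil n/(r\nu)\rceil$ blocks of at most $r\nu$ variables. Give block $j$ its own prime $p_j\in(2^\nu,2^{\nu+1}]$. For large $n$ there are enough such primes, by the prime number theorem. Their product $Q$ satisfies the stated bounds.

A vector $X\in\mathbb Z^r$ encodes an assignment as follows. Block $j$ is read from the $\nu$ lowest binary digits of each of the $r$ residues $X\bmod p_j$. By the Chinese remainder theorem, every assignment is encoded by some $X\in\{0,\dots,Q-1\}^r$.

The MDP first draws a clause uniformly. The agent then chooses a block $j$ and a residue vector $a\in\{0,\dots,p_j-1\}^r$ that make some literal of the clause true. It enters the spline MDP for

$$\Gamma_{j,a}=(a+p_j\mathbb Z^r)/Q.$$

There are polynomially many pairs $(j,a)$, and $p_j/Q\le\tau_0$ for large $n$.

If $X\in\{0,\dots,Q-1\}^r$ encodes a satisfying assignment, each clause offers a lattice containing $x=X/Q$. Lemma 4.7(a) then gives part (a).

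For part (b), fix a policy with overall expected reward $(\bar x,\bar u)$. Apply (4.3) in every branch with the same point $\xi=\bar x$, and average over the branches. The linear term cancels, leaving

$$\langle v,\bar u-\Phi(\bar x)\rangle\ge\frac{\mathbb E\,\mathrm{dist}(\bar x,\Gamma_{j,a})^2}{2\kappa}.$$

Let $X$ be an integer vector nearest to $Q\bar x$. Its assignment violates some clause. No lattice offered by that clause contains $X/Q$, so each is at distance at least $1/(2Q)$ from $\bar x$. That clause is drawn with probability $1/n_c$, which proves (b). ∎

It remains to place this construction along the level sets of $f$.

*Proof of Theorem 4.4(b).* **Step 1: Local coordinates.** Let $r=r(f)$ be attained at $(z_0,\lambda)$. By Assumption 4.2, $T(z,\lambda)$ is continuous in $z$, so we may take $z_0$ rational and interior to $K$. For indices with $\lambda_i=0$, choose $b_i<\min_Kf_i$. These criteria always hold and do not affect the gap problem. We discard them and assume that all $\lambda_i>0$.

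Write $Df$ for the Jacobian. Choose $E_1\in\mathbb R^{k\times r}$ and $E_2\in\mathbb R^{k\times m}$ with

$$Df(z_0)E_1=0,\qquad Df(z_0)E_2=I,\qquad E_1^\top H(z_0,\lambda)E_1\succ0.$$

Put $z(x,u)=z_0+E_1x-E_2u$. The implicit function theorem gives a smooth $\psi$ near $0$ with $\psi(0)=0$ and $f(z(x,\psi(x)))=f(z_0)$. Differentiating twice gives $\nabla^2\psi_i(0)=E_1^\top\nabla^2f_i(z_0)E_1$.

Now replace $E_1$ and $E_2$ by close rational matrices, and redefine $z$ and $\psi$ accordingly. By continuity, $W_0=Df(z_0)E_2$ is invertible, and

$$\nabla^2\langle W_0^\top\lambda,\psi\rangle(0)\succ0. \tag{4.6}$$

Integrating along the segment from $u$ to $\psi(x)$ gives, near the origin,

$$f(z(x,u))-f(z_0)=W(x,u)\bigl(\psi(x)-u\bigr), \tag{4.7}$$

where the matrix $W$ is continuous and $W(0,0)=W_0$.

**Step 2: Rescaling.** Fix $d\ge2$ and a formula as in Lemma 4.8. Let $h$ be the largest power of two with $h^{d-1}\le Q^{-3}$.

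The Taylor coefficients of $\psi$ at $0$ up to order $d$ are fixed rational functions of the derivatives of $f$ at $z_0$, whose denominators are powers of $\det W_0$. By Assumption 4.1, we can compute them within $h^{d+1}$ in time $\mathrm{poly}(n)$. Let $\tilde\psi$ be the resulting rational polynomial map, with $\tilde\psi(0)=0$. Let $D$ be its linear part, and define $\Phi$ by

$$\tilde\psi(hx)=hDx+h^2\Phi(x).$$

As $n\to\infty$, the coefficients of $\Phi$ converge to those of the quadratic part of $\psi$. By (4.6), there is a constant $\kappa$ such that, for large $n$, the components of $\Phi$ are bounded and $\langle v,\Phi\rangle$ is admissible for all $v$ in a fixed neighborhood of $W_0^\top\lambda$.

Take the MDP of Lemma 4.8, and replace each terminal reward $(x,u)$ by

$$Z(x,u)=z(hx,\ hDx+h^2u).$$

The new rewards are within $O(h)$ of $z_0$, so they lie in $K$ for large $n$. Since $Z$ is affine, $J(\pi)=Z(\bar x,\bar u)$. By (4.7) and Taylor's theorem, uniformly over policies,

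$$f(J(\pi))-f(z_0)=h^2W\bigl(\Phi(\bar x)-\bar u\bigr)+O(h^{d+1}),\qquad W=W_0+o(1). \tag{4.8}$$

**Step 3: The gap.** Set $\varepsilon=h^2/(64\kappa n_cQ^2)$. Then $h^{d+1}\le h^2Q^{-3}=o(\varepsilon)$. Choose rational thresholds with

$$\varepsilon\le f_i(z_0)-b_i\le2\varepsilon.$$

If the formula is satisfiable, Lemma 4.8(a) and (4.8) give $F^*\ge0$ for large $n$.

Otherwise, fix any policy and apply Lemma 4.8(b) with $v=W^\top\lambda$. This vector depends on the policy, which is allowed because the MDP does not depend on $v$. We obtain

$$F(J(\pi))\le\langle\lambda,f(J(\pi))-b\rangle\le-8\varepsilon+2\varepsilon+o(\varepsilon)\le-3\varepsilon.$$

The instance has size $\mathrm{poly}(n)$, and $\log(1/\varepsilon)=O(n)$. Taking $s=3$ proves NP-hardness.

**Step 4: The exponent.** We may assume that $\eta<r/2$. Since $1/\varepsilon=O(n_cQ^{2+6/(d-1)})$, an algorithm with exponent $r/2-\eta$ would decide $s$-SAT in time

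$$2^{\left(1+\frac3{d-1}\right)\left(1-\frac{2\eta}r\right)n+o(n)}.$$

Choose $d$ so large that the coefficient of $n$ is below one. This choice does not depend on $s$, so SETH fails. ∎

## 5 Examples and the Average Reward Setting

We compute the exponent in three cases. All parameters are rational, and any rational box can replace $K$ after an affine change of coordinates.

**Example 5.1 (A Single Utility).** For $f(z)=\sum_i(1+z_i)^p$ with $p>1$, the Hessian is positive definite. Thus $r=\bar r=k-1$, and the exponent is $(k-1)/2$. For $f(z)=\prod_i(1+z_i)$, the Hessian of $\log f$ is negative definite, so $\bar r=0$ and the exponent is zero.

**Example 5.2 (Risk Limits).** Let $(\rho_i,\sigma_i)$ be the first and second moments of $p$ outcomes, ranging over a box on which $\sigma_i>\rho_i^2$. We maximize a further reward coordinate subject to lower bounds on

$$\rho_i-\theta\sqrt{\sigma_i-\rho_i^2},\qquad i\in[p],$$

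where $\theta>0$. Each constraint has a positive definite Hessian in its own two variables, and its level curve has one tangent direction. A multiplier supported on all $p$ constraints gives $r\ge p$. Applying Proposition 4.3 to each pair of variables and summing (2.2) gives $R\le p$. The exponent is therefore $p/2$, although the Hessians have $2p$ positive eigenvalues in total.

**Example 5.3 (Many Constraints, One Dual Variable).** For $z=(x,u)\in[0,1]^{2m}$, let

$$f_i(x,u)=x_i^2-\tfrac23|x|^2-u_i,\qquad i\in[m].$$

Each criterion has one convex direction, so separate dualization gives exponent $m/2$.

A common matrix $B$ with $\nabla^2f_i\preceq B^\top B$ for all $i$ still needs rank at least $m/3$. Indeed, on the projection of $\ker B$ to the $x$-coordinates we have $x_i^2\le\frac23|x|^2$ for all $i$. The orthogonal projector onto this subspace has diagonal entries at most $2/3$, so the subspace has dimension at most $2m/3$.

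In contrast, $H(z,\lambda)$ equals $2\,\mathrm{diag}(\lambda_i-2/3)$ on the $x$-coordinates and vanishes elsewhere. At most one $\lambda_i$ exceeds $1/2$, so near any multiplier only one fixed diagonal entry can be positive. Hence $R\le1$, and $\lambda=e_1$ gives $r=1$. The exponent is $1/2$ for every $m$.

**Corollary 5.4 (Average Reward).** Theorem 4.4 also holds for unichain MDPs with one-step rewards in $K$, where $J(\pi)$ is the long-run average reward vector of a stationary randomized policy.

*Proof.* The upper bound uses only that $P$ is a linear image of an explicit polytope from which policies can be recovered. This holds for stationary occupancy measures of unichain MDPs (Altman, 1999).

For the lower bound, pad all episodes to a common length $L'=O(n)$ and restart after each one. Pay $z_0$ at nonterminal steps, and replace a terminal reward $Z$ by $z_0+L'(Z-z_0)$. Since $L'h\to0$, these rewards lie in $K$. The new MDP is unichain, and its set of average reward vectors is the original set $P$. ∎

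## 6 Conclusion

For regular smooth criteria with independent gradients, each positively curved direction of the Lagrangian costs one Fenchel variable and a factor $\varepsilon^{-1/2}$. Under SETH, no algorithm can do better.

Two limitations remain. The constants depend on the criteria and can be exponential in $k$ and $m$. Also, when $r(f)<R(f)$, we only locate the exponent between $r(f)/2$ and $R(f)/2$. Determining it for these degenerate criteria is an open problem.

## Appendix A: Proof of Proposition 4.3

If (2.2) holds, then $H\preceq0$ on $T\cap\ker B$. This subspace has codimension at most $R$ in $T$, so $r\le R$.

Next, suppose that $H$ has at most $j$ nonnegative eigenvalues on $T$ at a given point. Then $H$ is negative definite on $T\cap\ker B_0=\ker(C+B_0^\top B_0)$ for some $B_0$ with $j$ rows. We use the following fact (Debreu, 1952): a form that is negative definite on the kernel of a positive semidefinite matrix becomes negative definite after subtracting a large multiple of that matrix. It gives

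$$H-cC\prec B^\top B \tag{A.1}$$

for large $c$ and $B=\sqrt c\,B_0$. The strict inequality persists when $B$ is replaced by a close rational matrix and $(z,\lambda)$ moves slightly. Hence $R\le\bar r$.

Conversely, (A.1) implies that $H$ has at most $j$ nonnegative eigenvalues on $T$. Cover $K\times\Delta$ by finitely many compact sets, on each of which one inequality (A.1) holds with $j=\bar r(f)$. These inequalities persist under small $C^2$ perturbations. Thus $\bar r(f')\le\bar r(f)$ for all $f'$ near $f$.

By Assumption 4.2, $T(z,\lambda)$ depends continuously on $f$ for fixed $(z,\lambda)$. So also $r(f')\ge r(f)$ for all $f'$ near $f$. Since $r\le\bar r$ always holds, the condition $r=\bar r$ is open.

For density, let $\bar r(f)$ be attained at $(z_0,\lambda)$, and put $f_i'=f_i+\theta|z-z_0|^2$ for a small rational $\theta>0$. The gradients at $z_0$ are unchanged, and $H$ increases by $2\theta I$. Therefore

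$$r(f')\ge\bar r(f)\ge\bar r(f'),$$

which forces equality. The openness argument did not use computability, so we may replace $z_0$ by a close rational point. The perturbed family then satisfies both assumptions. ∎

## Appendix B: The Concave Maximization Routine

We use the following result (Grötschel et al., 1988, Section 4.3). Suppose that a convex body is given by a weak membership oracle, together with an inscribed and a circumscribed ball. Then the weak linear optimization problem over the body can be solved in oracle time polynomial in the encoding length of these data and the logarithm of the inverse tolerance.

By (3.3) and (3.4), there is an integer $\Lambda\ge1$, depending only on $f$, such that $|G|\le\Lambda$ on $U$ and $G$ is $\Lambda$-Lipschitz there in the sup norm. Define

$$G_1(z)=G(z)-\Lambda\,\mathrm{dist}_\infty(z,P\cap U).$$

The distance is computed by a linear program over occupancy measures. The same program gives a nearest point $z'\in P\cap U$ and a Markov policy attaining it. Since $G(z')\ge G_1(z)$, and $G_1=G$ on $P\cap U$, it suffices to maximize $G_1$ over $U$ within $\varepsilon_0$.

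If $G$ is concave on $U$, then

$$\{(z,s):z\in U,\ -3\Lambda\le s\le G_1(z)\}$$

is a convex body. It contains $U\times[-3\Lambda,-2\Lambda]$ and is contained in $U\times[-3\Lambda,\Lambda]$. Assumption 4.1 supplies a polynomial-time weak membership oracle. We maximize $s$, with tolerance a sufficiently small constant multiple of $\varepsilon_0$, and project the resulting $z$ onto $U$. As $G_1$ is $2\Lambda$-Lipschitz, this gives an $\varepsilon_0$-maximizer of $G_1$ in time $\mathrm{poly}(|\mathcal M|,\log(1/\varepsilon))$.

For an arbitrary tuple, we run the same procedure and abort it at this time bound. Any policy it returns comes from the linear program, and so is a valid policy of $\mathcal M$.
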